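\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}

\newcommand{\dr}{\mathrm{droop}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\ninf}[1]{\left\|#1\right\|_\infty}

\title{Stability of Primary Frequency Control through Multi-Terminal HVDC Systems by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Andreasson, Wiget, Dimarogonas, Johansson and Andersson that decentralized frequency and voltage droop control stabilizes their linear model of AC areas joined by a resistive HVDC grid, for all positive gains. The proof applies the triangle inequality at the terminal where an eigenvector has its largest voltage, and needs neither a Lyapunov function nor a matrix inequality. For uniform gains, a connected grid and a balanced nominal operating point, a similar argument yields their static voltage and frequency bounds, and a corrected power sharing bound. A three-terminal example shows that a correction is needed.
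\end{abstract}

\section{Introduction}

Asynchronous AC grids which are joined by a multi-terminal high-voltage direct current (MTDC) system can assist each other after a load change. To do so without communication, each converter adjusts its power in proportion to its own AC frequency and DC voltage. A deficit in one area then lowers the DC voltages, and the other areas respond. Since the areas differ in size and are tuned separately, it is important to know that no choice of gains makes the interconnection unstable.

In \cite{sarlette}, convergence with heterogeneous AC areas is proved for two related control schemes. In \cite{source}, Andreasson et al.\ introduce the model studied here, which includes the DC voltage dynamics. Their main result, \cite[Theorem~1]{source}, is that the equilibrium is globally asymptotically stable for all positive parameters and gains. They construct a quadratic Lyapunov function weighted by ratios of the gains, and show that it decreases by means of the semidefiniteness of the Laplacian and a Schur complement. In \cite{secondary}, the same construction is extended to secondary control. In \cite{watson}, a Lyapunov function and LaSalle's theorem are used for general hybrid AC/DC networks with a different converter controller, and in \cite{vennelaganti} stability criteria for droop control are obtained from a reduced-order model. We know of no published proof of \cite[Theorem~1]{source} that is simpler than the original.

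We prove this theorem in full generality from two scalar equations at a single terminal. Inspecting the largest entry of an eigenvector is the classical device behind Gershgorin's theorem \cite{gershgorin,taussky} and its block form \cite{feingold}. Our contribution is the observation that it applies here when the maximum is taken over the voltages alone, although the system matrix need not be diagonally dominant. We also revisit the static error bounds for uniform gains in \cite[Theorem~2]{source}. We prove the voltage and frequency bounds stated there. The power sharing bound is false as stated, and we prove a replacement.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:model} recalls the model. The stability proof is contained in Section~\ref{sec:control}, and is independent of what follows it. Section~\ref{sec:equilibrium} treats the static errors, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:discussion} concludes.

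\section{Preliminaries}
\label{sec:prel}

The HVDC grid is a connected undirected graph on $\{1,\dots,n\}$, in which $\mathcal{N}_i$ is the set of neighbors of $i$ and the line between $i$ and $j$ has resistance $R_{ij}>0$. Its Laplacian $\LR$ is the symmetric matrix defined by
\[
(\LR y)_i=\sum_{j\in\mathcal{N}_i}\frac{y_i-y_j}{R_{ij}},
\]
and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $\one$ for the vector of ones, $u_j$ for the $j$th unit vector, and $\ninf{z}=\max_i|z_i|$.

A square matrix $A$ is Hurwitz if all its eigenvalues have negative real part. In that case, for each constant $b$, the system $\dot\xi=A\xi+b$ has the unique equilibrium $-A^{-1}b$, which is globally exponentially stable. This textbook fact is the only result quoted in the stability proof.

\section{Model and problem setup}
\label{sec:model}

The model is that of \cite{source}. Terminal $i$ has DC voltage $V_i$ and capacitance $C_i>0$. The AC area behind it is represented by one generator, with frequency $\omega_i$ and inertia $m_i>0$. These obey
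\begin{align}
C_i\dot V_i&=-(\LR V)_i+I_i^{\inj},\label{eq:voltage}\\
m_i\dot\omega_i&=P_i^{\dr}+P_i^{\nom}+P_i^m-P_i^{\inj}.\label{eq:frequency}
\end{align}
Here $I_i^{\inj}$ and $P_i^{\inj}$ are the current and power which the converter feeds into the DC grid, $P_i^{\nom}$ is the nominal generation, and $P_i^m$ is a constant disturbance. The primary control action is $P_i^{\dr}=-K_i^{\dr}(\omega_i-\omega^{\rf})$, with $K_i^{\dr}>0$. Let $\bar P=\frac1n\sum_iP_i^m$. Performance is measured against the reference frequency $\omega^{\rf}$ and the reference voltages $V_i^{\rf}$.

\begin{objective}
\label{obj}
For given tolerances $e^{\dr}$, $e^V$ and $e^\omega$, every area $i$ satisfies
\begin{align*}
\lim_{t\to\infty}|P_i^{\dr}(t)+\bar P|&\le e^{\dr},\\
\lim_{t\to\infty}|V_i(t)-V_i^{\rf}|&\le e^V,\\
\lim_{t\to\infty}|\omega_i(t)-\omega^{\rf}|&\le e^\omega.
\end{align*}
\end{objective}

\section{Decentralized MTDC control}
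\label{sec:control}

Put $\hat\omega_i=\omega_i-\omega^{\rf}$ and $\hat V_i=V_i-V_i^{\rf}$. The converter controller of \cite{source} is
\begin{equation}
P_i^{\inj}=P_i^{\inj,\nom}+K_i^\omega\hat\omega_i-K_i^V\hat V_i,
\label{eq:controller}
\end{equation}
with $K_i^\omega,K_i^V>0$. As in that paper, power and current are related through the nominal voltage $V^{\nom}>0$ by $P_i^{\inj}=V^{\nom}I_i^{\inj}$.

\begin{assumption}
\label{ass:balance}
The nominal operating point is balanced: $P^{\nom}=P^{\inj,\nom}=V^{\nom}\LR V^{\rf}$.
\end{assumption}

\begin{remark}
The first equality is \cite[Assumption~1]{source}. The second is used implicitly there, in passing to the incremental variables. Both affect only the constant term of the closed loop, so Theorem~\ref{th:stability} below also holds without them.
\end{remark}

Let $g_{ij}=V^{\nom}/R_{ij}$ for $j\in\mathcal{N}_i$ and $g_{ij}=0$ otherwise, and let $g_i=\sum_jg_{ij}$. Then \eqref{eq:voltage}--\eqref{eq:controller} become
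\begin{equation}
\begin{aligned}
m_i\dot{\hat\omega}_i&=-(K_i^\omega+K_i^{\dr})\hat\omega_i+K_i^V\hat V_i+P_i^m,\\
V^{\nom}C_i\dot{\hat V}_i&=-(K_i^V+g_i)\hat V_i+K_i^\omega\hat\omega_i+\sum_jg_{ij}\hat V_j.
\end{aligned}
\label{eq:closed}
\end{equation}
This is the system \cite[Eq.~(9)]{source}, written by components.

\begin{theorem}[{\cite[Theorem~1]{source}}]
\label{th:stability}
For all positive parameters and gains, the system \eqref{eq:closed} has a unique equilibrium, which is globally asymptotically stable.
\end{theorem}

\begin{proof}
We show that the system matrix is Hurwitz. Suppose that it has an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and let $x,y\in\mathbb{C}^n$ be the frequency and voltage parts of an eigenvector. For every $i$,
\begin{align}
(m_is+K_i^\omega+K_i^{\dr})\,x_i&=K_i^Vy_i,\label{eq:ac}\\
(V^{\nom}C_is+K_i^V+g_i)\,y_i&=K_i^\omega x_i+\sum_jg_{ij}y_j.\label{eq:dc}
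\end{align}
The coefficient of $x_i$ in \eqref{eq:ac} has real part, and hence modulus, greater than $K_i^\omega$. Thus $y\ne0$, since otherwise $x=0$ as well. Choose $i$ with $|y_i|$ maximal. Then \eqref{eq:ac} gives $K_i^\omega|x_i|<K_i^V|y_i|$, and taking moduli in \eqref{eq:dc} gives
\begin{align*}
(K_i^V+g_i)|y_i|&\le K_i^\omega|x_i|+g_i|y_i|\\
&<(K_i^V+g_i)|y_i|,
\end{align*}
a contradiction.
\end{proof}

\begin{remark}
The proof has a physical reading. In a mode which does not decay, the power $K_i^\omega x_i$ that the frequency feedback returns to a terminal has smaller amplitude than the power $K_i^Vy_i$ that the voltage feedback removes. At the terminal with the largest voltage amplitude, the lines cannot supply the difference.
\end{remark}

\begin{remark}
The only property of the network that was used is $g_{ij}\ge0$. Theorem~\ref{th:stability} therefore holds for arbitrary nonnegative weights $g_{ij}$. These may be nonsymmetric, in which case the quadratic form of the Laplacian can be indefinite.
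\end{remark}

\section{Equilibrium analysis}
\label{sec:equilibrium}

By Theorem~\ref{th:stability}, the limits in Objective~\ref{obj} exist and are determined by the equilibrium of \eqref{eq:closed}. We bound them under the same restriction on the gains as in \cite{source}.

\begin{assumption}
\label{ass:uniform}
The gains do not depend on $i$. Their common values are denoted $k^\omega$, $k^{\dr}$ and $k^V$.
\end{assumption}

We use the abbreviations
\[
p=\ninf{P^m},\quad \delta=\ninf{P^m-\bar P\one},\quad S=\sum_{i=2}^n\frac1{\lambda_i}.
\]

\begin{theorem}
\label{th:equilibrium}
On a connected grid, under Assumptions~\ref{ass:balance} and~\ref{ass:uniform}, the system \eqref{eq:closed} meets Objective~\ref{obj} with
\begin{align*}
e^{\dr}&=\frac{k^{\dr}\,\delta}{k^{\dr}+k^\omega}\left(1+\frac{k^VS}{V^{\nom}}\right),\\
e^V&=\frac{k^\omega|\bar P|}{k^{\dr}k^V}+\frac{k^\omega\,p\,S}{(k^{\dr}+k^\omega)V^{\nom}},\\
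e^\omega&=\frac{|\bar P|}{k^{\dr}}+\frac{p}{k^{\dr}+k^\omega}\left(1+\frac{k^VS}{V^{\nom}}\right).
\end{align*}
\end{theorem}

\begin{remark}
Let $n\ge2$. The constant $e^V$ is that of \cite[Theorem~2]{source}, and $e^\omega$ has $1$ where that theorem has $n-1$. For power sharing, the constant given there is
\begin{equation}
\frac{k^{\dr}\max_iP_i^m}{k^{\dr}+k^\omega}\left(n-1+\frac{k^VS}{V^{\nom}}\right).
\label{eq:claimed}
\end{equation}
Since this can be negative, $\max_iP_i^m$ should be read as $p$. So read, it is implied by Theorem~\ref{th:equilibrium} whenever $\delta\le p$. This is the case if $n=2$, if $\bar P=0$, or if no two disturbances have opposite signs. In general one has only $\delta\le2(1-1/n)p$, and Section~\ref{sec:example} shows that \eqref{eq:claimed} fails under either reading. For $n=1$, the bounds of \cite{source} are immediate from \eqref{eq:equilibrium} below, where then $F=1$.
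\end{remark}

\begin{proof}
Define
\[
\alpha=\frac{k^{\dr}}{k^{\dr}+k^\omega},\quad
\varepsilon=\frac{\alpha k^V}{V^{\nom}},\quad
F=\varepsilon(\LR+\varepsilon I)^{-1}.
\]
At the equilibrium of \eqref{eq:closed}, we have $k^{\dr}\hat\omega=\alpha(k^V\hat V+P^m)$ and $k^\omega\hat\omega=k^V\hat V+V^{\nom}\LR\hat V$. Eliminating $\hat\omega$ gives $V^{\nom}(\LR+\varepsilon I)\hat V=(1-\alpha)P^m$, and so
\begin{equation}
\begin{aligned}
\hat V&=\frac{k^\omega}{k^{\dr}k^V}\,FP^m,\\
k^{\dr}\hat\omega&=\alpha P^m+(1-\alpha)FP^m.
\end{aligned}
\label{eq:equilibrium}
\end{equation}

The matrix $F$ is symmetric and $F\one=\one$, so its rows and columns sum to one. We claim that, for all $i,j,k$,
\begin{equation}
F_{ij}\ge0,\qquad F_{ik}-F_{ij}\le F_{kk}-F_{kj}.
\label{eq:proximity}
\end{equation}
These inequalities are proved in \cite[Propositions~2 and~4]{chebotarev} by counting spanning forests, but they also follow by inspecting a largest entry. If $y=Fz$ is maximal at the index $l$, then $(\LR y)_l\ge0$, and therefore $y_l\le z_l$. For $z=-u_j$ this gives the first inequality. For $z=u_k-u_j$ with $k\ne j$, the vector $y$ is nonzero and sums to zero. Hence $z_l\ge y_l>0$, which forces $l=k$, and $y_i\le y_k$ is the second inequality. The case $k=j$ is trivial.

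Summing the second inequality of \eqref{eq:proximity} over $k$ yields
\[
1-nF_{ij}\le\operatorname{tr}F-1=\sum_{k=2}^n\frac{\varepsilon}{\lambda_k+\varepsilon}\le\varepsilon S.
\]
Thus every entry of $F$ is at least $(1-\sigma)/n$, where $\sigma=\min\{1,\varepsilon S\}$. As in Doeblin's argument for Markov chains, we subtract this common part. The matrix $F-\frac{1-\sigma}{n}\one\one^T$ has nonnegative entries and row sums $\sigma$, so that for all $z\in\mathbb{R}^n$
\begin{equation}
\ninf{Fz}\le\frac{|\one^Tz|}{n}+\varepsilon S\ninf{z}.
\label{eq:F}
\end{equation}

Applying \eqref{eq:F} with $z=P^m$ to \eqref{eq:equilibrium}, we obtain
\begin{align*}
\|\hat V\|_\infty&\le\frac{k^\omega}{k^{\dr}k^V}\left(|\bar P|+\varepsilon Sp\right)=e^V,\\
\ninf{\hat\omega}&\le\frac{|\bar P|+(\alpha+\varepsilon S)p}{k^{\dr}}=e^\omega.
\end{align*}
Finally, let $z=P^m-\bar P\one$, so that $\one^Tz=0$. Since $F\one=\one$, \eqref{eq:equilibrium} gives
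\begin{equation}
P^{\dr}+\bar P\one=-\alpha z-(1-\alpha)Fz.
\label{eq:sharing}
\end{equation}
By \eqref{eq:F}, the norm of this vector is at most $(\alpha+\varepsilon S)\delta=e^{\dr}$.
\end{proof}

\section{Numerical example}
\label{sec:example}

The following example can be checked by hand. Take three terminals with $R_{12}=R_{13}=1/3$ and $R_{23}=1/48$. Let $V^{\nom}=V_i^{\rf}=1$, let the nominal powers be zero, and set
\[
k^{\dr}=1,\qquad k^\omega=99,\qquad k^V=100.
\]
Both assumptions hold, with $\alpha=1/100$ and $\varepsilon=1$. The vectors $[2,-1,-1]^T$ and $[0,1,-1]^T$ are eigenvectors of $\LR$ with eigenvalues $9$ and $99$, so $S=4/33$.

For $P^m=[1,-1,-1]^T$ we have $z=P^m-\bar P\one=\frac23[2,-1,-1]^T$, and hence $Fz=z/10$. By \eqref{eq:sharing}, the power sharing error in area $1$ is
\[
\frac43\left(\frac1{100}+\frac{99}{1000}\right)=\frac{109}{750}>0.145.
\]
On the other hand $\max_iP_i^m=p=1$, so \eqref{eq:claimed} equals
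\[
\frac1{100}\left(2+\frac{400}{33}\right)=\frac{233}{1650}<0.142.
\]
Both quantities scale with $P^m$, so the violation persists for arbitrarily small disturbances. Theorem~\ref{th:equilibrium} gives the valid bound $e^{\dr}\approx0.175$.

The example also explains the need for \eqref{eq:F}. The estimates in \cite{source} expand $P^m$ in unit eigenvectors $v$ of $\LR$, and bound each $\ninf{(v^TP^m)v}$ by $\ninf{P^m}$. Here the first of these norms is $4/3$ for $v=[2,-1,-1]^T/\sqrt6$, while the second is $1$. The voltage and frequency bounds are nevertheless true, because \eqref{eq:F} can replace that step.

\section{Discussion and Conclusions}
\label{sec:discussion}

We have derived the stability theorem of \cite{source}, for all positive gains and parameters, from one triangle inequality at a terminal of maximal voltage. No Lyapunov weights have to be found, no matrix has to be tested for definiteness, and the existence of the equilibrium comes with the same argument. For uniform gains, a maximum principle also establishes the static voltage and frequency bounds, together with a corrected power sharing bound.

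The results concern the linear model \eqref{eq:closed}. We make no claim for inductive lines, for the nonlinear relation $P_i^{\inj}=V_iI_i^{\inj}$, or for controllers with integral action, where the Lyapunov method of \cite{secondary} remains useful.

\end{document}
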